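# From Volume Preservation to a Sharp Speed Limit: Reaching Mixed Equilibria without Reward Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Perolat et al. (2020) showed that in monotone imperfect information games, a policy-dependent reward makes entropic Follow the Regularized Leader converge exponentially fast to the equilibrium of the transformed game. We determine how fast the same continuous-time dynamics can reach a mixed equilibrium when rewards are policy-independent. Consider a finite game with perfect recall and $n$ free policy parameters, and a fixed equilibrium that mixes in $d\ge1$ dimensions. If $n\ge 2d+3$ and a positive-measure set of initial policies converges to it at rate $O(t^{-\beta})$, then
$$\beta\le 1-\frac{d+1}{n-1}.$$
For all $n\ge5d+1$, we construct general-sum games that achieve any smaller exponent on an open set of initial policies. In this range the supremum of achievable exponents is therefore known exactly.

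## 1 Introduction

This paper studies how much of the benefit of reward transformation can be obtained without it. Perolat et al. (2020) established two contrasting facts about Follow the Regularized Leader (FoReL) in imperfect information games (IIG). With policy-independent rewards the dynamics preserve volume, and in monotone games with an interior equilibrium they are recurrent. With a suitable policy-dependent term in the reward, the entropic dynamics converge exponentially fast in every monotone game.

Volume preservation holds in every game, so one may ask how far the negative result extends. The difficulty lies at the boundary of the policy space. The scores of unused actions diverge, and they can absorb the volume that the mixed coordinates lose. We compute exactly how quickly they can do so.

Our results concern continuous-time FoReL with the entropy regularizer and policy-independent rewards. Convergence always means convergence to one fixed policy from a positive-measure set of initial policies. With $n$ and $d\geq 1$ as in the abstract, our contributions are the following:

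- We prove that a rate $O(t^{-\beta})$ requires $\beta\le1-(d+1)/n$, and $\beta\le 1-(d+1)/(n-1)$ when $n\ge2d+3$ (Theorem 4.1). In particular, the rate $O(1/t)$ is impossible in every finite game with perfect recall.
- We show that the second bound is sharp for every $n\ge5d+1$ (Theorem 5.1). For example, with $n=6$ and $d=1$ the threshold is $t^{-3/5}$. The examples are general-sum games in which all actions tie at the limit.
- We observe that exponential convergence to a mixed policy remains impossible if only some of the players have to converge (Proposition 3.2). Adding auxiliary players therefore cannot reproduce the rate of the reward transformation.

### 1.1 Related Work

Three lines of work are relevant: volume arguments, convergence rates, and heteroclinic cycles.

**Volume and instability.** Volume arguments against mixed equilibria go back to Eshel and Akin (1983); see also Ritzberger and Weibull (1995). They underlie the recurrence theorems of Mertikopoulos et al. (2018) and Perolat et al. (2020). The closest result is that of Flokas et al. (2020), who show that only strict equilibria can be asymptotically stable under FoReL. Later work studies attracting sets (Biggar and Shames, 2024; Abbadi et al., 2026). These results are qualitative. They give no rate for an equilibrium whose basin has positive measure without being a neighborhood.

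**Rates of convergence.** Fast convergence to mixed strategies is usually obtained by changing the dynamics, for example by reward transformation or mutation (Abe et al., 2022). Lower bounds for FoReL-type methods exhibit particular slow games (Cai et al., 2024; Anagnostides et al., 2026). Our lower bound holds in every game, and our examples are the fastest possible ones.

**Heteroclinic cycles.** Our construction contains a ring of cyclic competitors in the spirit of May and Leonard (1975). The piecewise linear description of such cycles in logarithmic coordinates is classical (Gaunersdorfer and Hofbauer, 1995; Alishah et al., 2020). We add a feedback mechanism that ties the mixed coordinates to the ring, and tune it so that almost no volume is wasted.

## 2 Warming up: Counting Volume in Normal Form Games

This section explains the exponent informally. It is not used in the proofs.

Take $n$ players with two actions each. Suppose that $d$ of them mix in the limit, that all actions tie there, and that the distance to the limit is $e=t^{-\beta}$. The log-odds of the mixing players lie in intervals of length $e$. The other log-odds move at speed $e$, so they lie in intervals of length $te$. The available volume is thus $e^d(te)^{n-d}$.

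Two further effects matter. First, convergent orbits never return, so between times $t$ and $2t$ they sweep out a volume of order $t$. Second, unused actions influence play only when one of them has non-negligible probability. This confines the largest unused score to a short interval and removes one factor $te$. We obtain
$$t\lesssim e^d(te)^{n-d-1},\qquad\text{that is,}\qquad \beta\le1-\frac{d+1}{n-1}.$$
To approach equality, a game must spread its orbits over essentially all of this volume.

## 3 Background on FoReL in Imperfect Information Games

We consider finite games with perfect recall, any number of players, chance moves and policy-independent rewards. Player $i$ has information states $x\in\mathcal X_i$ with action sets $A(x)$. As in Perolat et al., $\rho^{\pi^i}(x)$ and $\rho^{\pi^{-i}}(x)$ are the reach probabilities due to player $i$ and to everyone else, including chance. We write $Q^i_\pi(x,a)$ and $V^i_\pi(x)$ for conditional values, and $V^i_\pi$ for the value of the game. Entropic FoReL is
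$$\dot y^i_t(x,a)=\rho^{\pi_t^{-i}}(x)\,Q^i_{\pi_t}(x,a),\qquad \pi_t(a|x)\propto e^{y^i_t(x,a)},$$
started from any full-support policy. For a target policy $\pi^*$, define
$$n=\sum_{i}\sum_{x\in\mathcal X_i}(|A(x)|-1),\qquad d=\sum_i\sum_{x\in\mathcal X_i:\ \rho^{\pi^{*i}}(x)>0}\big(|\operatorname{supp}\pi^*(\cdot|x)|-1\big),$$
$$\operatorname{dist}(\pi,\pi^*)=\sum_i\sum_{x\in\mathcal X_i}\rho^{\pi^{*i}}(x)\,\|\pi(\cdot|x)-\pi^*(\cdot|x)\|_1 .$$
This distance ignores states that their owner avoids under $\pi^*$. By Pinsker's inequality, its square is at most a constant times the Lyapunov function $\Xi(\pi^*,\pi)$ of Perolat et al.

**Definition.** The policy $\pi^*$ is *reached with exponent* $\beta>0$ if the initial policies for which $\operatorname{dist}(\pi_t,\pi^*)=O(t^{-\beta})$ have positive Lebesgue measure. The implied constant may depend on the initial policy.

The measure condition is needed. For instance, the mixed equilibrium of a $2\times2$ coordination game attracts its stable curve exponentially fast.

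### 3.1 Score Systems

It is convenient to work in a class of dynamics that is closed under deleting pure strategies. In a *score system*, each player $i$ has a Euclidean space $E_i$ and a finite family $(\ell_s)_{s\in S_i}$ of linear forms on it. The family spans the dual of $E_i$ and contains the zero form. The dynamics on $E=\prod_iE_i$ are
$$p^i_s(v)=\frac{e^{\ell_s(v_i)}}{\sum_{s'\in S_i}e^{\ell_{s'}(v_i)}},\qquad \dot v_i=F_i\big(p^{-i}(v)\big),$$
where $F_i$ is multi-affine. We write $\dot v=f(v)=F(p(v))$ and denote the flow by $\varphi_t$. The field $f$ is bounded. The flow preserves volume because $\dot v_i$ does not depend on $v_i$.

A *target* is a profile $p^*$ that gives positive probability to each player's zero form. Its *rank* is the dimension of the span of $\{\ell_s:p^*_s>0\}$ in the dual of $E$. Reaching it with exponent $\beta$ is defined as above, using the error $e(v)=\|p(v)-p^*\|_1$.

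**Lemma 3.1.** *For any $\pi^*$, a diffeomorphism from the full-support policies onto $\mathbb R^n$ turns FoReL into a score system with a target of rank $d$ such that $e\le\operatorname{dist}(\cdot,\pi^*)$. The rank formula and the inequality hold player by player.* (Proof in Appendix A.)

**Proposition 3.2.** *Restrict the sums defining $d$ and $\operatorname{dist}$ to a subset of the players, and assume $d\ge1$. If the restricted distance is $O(t^{-\beta})$ on a positive-measure set of initial policies, then $\beta\le(n-d)/d$.*

*Proof.* Pass to a bounded set of positive measure in $E$ on which the implied constant is uniform. At time $t$, there are $d$ independent forms $\ell_s$ within $O(t^{-\beta})$ of fixed values, and $|v_t|=O(t)$. The image of the set has volume $O(t^{n-d-\beta d})$, and this volume is constant. ∎

## 4 A Speed Limit for FoReL

**Theorem 4.1.** *Consider entropic FoReL in a finite game with perfect recall and policy-independent rewards. If a policy with $d\ge1$ is reached with exponent $\beta>0$, then $\beta\le1-(d+1)/n$. If moreover $n\ge2d+3$, then*
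$$\beta\le1-\frac{d+1}{n-1}.$$
(Proof in Appendix C.)

The proof uses two lemmas.

**Swept volume.** The first is a standard fact about the dissipative part of a measure-preserving flow (Hopf, 1937).

**Lemma 4.2.** *Let $h\ge0$ be integrable on $E$. For almost every $v$ with $|\varphi_tv|\to\infty$, we have $\int_0^\infty h(\varphi_tv)\,dt<\infty$.*

*Proof.* The points in question are covered by the sets $B_K=\{v:|v|\le K,\ |\varphi_tv|>K\text{ for all }t\ge K\}$, $K\in\mathbb N$. Two visits of one orbit to $B_K$ are less than $K$ apart in time. By volume preservation,
$$\int_{B_K}\int_0^\infty h(\varphi_tv)\,dt\,dv=\int_E h(w)\,\big|\{t\ge0:\varphi_{-t}w\in B_K\}\big|\,dw\le K\int_E h.\qquad∎$$

**Strictly inferior strategies.** The count in Section 2 assumed that all actions tie at the limit. The second lemma shows that this costs no generality. It adapts the asymptotic phase argument of center manifold theory (see Carr, 1981).

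**Lemma 4.3.** *Suppose a target of rank $d\ge1$ is reached with exponent $\beta$ in a score system of dimension $n$. Then, in some score system of dimension $\bar n\le n$, a target $p^*$ of rank $d$ with $F(p^*)=0$ is reached with exponent $\beta$.* (Proof in Appendix B.)

## 5 Games that Approach the Speed Limit

**Theorem 5.1.** *Let $d\ge1$, $n\ge5d+1$ and $0<\beta<1-\frac{d+1}{n-1}$. There is a normal form game with $n$ players and two actions each, with a Nash equilibrium $\pi^*$ in which exactly $d$ players mix, such that entropic FoReL satisfies $\operatorname{dist}(\pi_t,\pi^*)=O(t^{-\beta})$ on a nonempty open set of initial policies. The same dynamics arise in an IIG with five players and $n$ binary information states.* (Proof in Appendix F.)

**The game.** Let $k=n-2d\ge3d+1$. There are $d$ *mixers*, $d$ *sensors*, and $k$ *ring players* indexed modulo $k$. They choose action 1 with probabilities $\frac12+u_i$, $z_i$ and $m_j$ respectively. Set $\sigma_{ij}=1$ for $j\in\{3i-2,3i-1\}$, $\sigma_{ij}=-1$ for $j=3i$, and $\sigma_{ij}=0$ otherwise.

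Action 0 pays zero. The expected payoff of action 1 is
$$
\begin{aligned}
\text{mixer } i:&\quad 4\textstyle\sum_j\gamma_{ij}\,m_jm_{j+1},\\
\text{sensor } i:&\quad u_i-\textstyle\sum_j\sigma_{ij}m_j,\\
\text{ring player } j:&\quad m_{j-1}-b\,m_{j+1}+\textstyle\sum_i\sigma_{ij}z_i .
\end{aligned}\tag{1}
$$
Here $b=\lambda^{(k-2)/k}$, and the parameters $\lambda>1$ and $\gamma_{ij}$ will be chosen below. Each payoff is multi-affine in the other players' probabilities, so (1) defines a game. Under FoReL, it is the derivative of that player's log-odds. All payoffs vanish at $u=z=m=0$, and this is the equilibrium $\pi^*$.

**The ideal dynamics.** Near $\pi^*$, the leading-order equations are
$$\dot u_i=\sum_j\gamma_{ij}m_jm_{j+1},\quad \dot z_i=z_i\Big(u_i-\sum_j\sigma_{ij}m_j\Big),\quad \dot m_j=m_j\Big(m_{j-1}-bm_{j+1}+\sum_i\sigma_{ij}z_i\Big).\tag{2}$$
We look for orbits on which, most of the time, one ring player $j$ is far more likely to play action 1 than any other ring player or sensor. We call $j$ the *leader* and $m=m_j$ its *mass*, and we put $R=u/m\in\mathbb R^d$. Every other ring player and every sensor has a *depth*, which stands for minus the logarithm of its probability on a large scale. The ideal dynamics consist of three moves.

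*Flight.* The quantities $m$ and $R$ are constant. Measured by the clock $\int m\,dt$, the depth of $j+1$ decreases at speed 1 and that of $j-1$ increases at speed $b$. The other ring depths are constant. The depth of sensor $i$ decreases at speed $R_i-\sigma_{ij}$.

*Handover.* When the depth of $j+1$ reaches zero, it becomes the leader. With only $m_j,m_{j+1}$ present, (2) conserves $m_j+bm_{j+1}$ and $u_i-\gamma_{ij}m_{j+1}$. The update is therefore
$$m\leftarrow m/b,\qquad R_i\leftarrow bR_i+\gamma_{ij}.$$

*Bounce.* Suppose the depth of sensor $i$ reaches zero while $\sigma_{ij}\neq0$ and $s:=\sigma_{ij}/R_i=m/|u_i|>0$. With only $m_j,z_i$ present, (2) conserves $u$ and $z_i/|u_i|+s-\log s$. The sensor rises and falls again, while $s$ moves to the other solution $s^\dagger$ of $s^\dagger-\log s^\dagger=s-\log s$. The update is
$$m\leftarrow (s^\dagger/s)\,m,\qquad R\leftarrow(s/s^\dagger)\,R .$$

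Handovers and bounces are called *events*. *Phase* $j$ is the period during which $j$ leads, and a *round* consists of phases $1,\dots,k$. At the start of a round the state is $\omega=(\tau,R,D)$. Here $\tau_1,\dots,\tau_{k-2}$ are the depths of ring players $2,\dots,k-1$, and $D$ lists the sensor depths. Let $\Phi(\omega)=(\tau^+,R^+,D^+)$ be the state one round later, with all depths divided by $\lambda$.

**Lemma 5.2.** *Let $0<\alpha<\frac{n-d-2}{d+1}$. There are parameters $\lambda,\gamma$ and a fixed point $\omega^*=(\tau^*,R^*,D^*)$ of $\Phi$ with the following properties.*

1. *Near $\omega^*$, a round consists of the same $k$ handovers and $3d$ bounces, at distinct times, and $\Phi$ is smooth. A depth vanishes only at an event involving that player, and it does so with nonzero slope.*
2. *The map $\Phi$ permutes the ratios $\tau_j/\tau_j^*$.*
3. *The vector $R^+$ depends only on $R$. At $\omega^*$, the matrices $\partial R^+/\partial R$ and $\partial D^+/\partial D$ are diagonal with entries of modulus less than 1.*
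4. *A round multiplies the mass by a continuous function $q(R)$ with $q(R^*)=\lambda^{-\alpha}$.*

(Proof in Appendix D.)

**From the ideal dynamics to FoReL.** A policy is an *$(\varepsilon,\mu,\Lambda)$-start with state $\omega$* if
$$m_1=\mu,\quad m_k=\varepsilon\mu,\quad u=\mu R,\quad z_i=\mu e^{-\Lambda D_i},\quad m_{j+1}=\mu e^{-\Lambda\tau_j}\ \ (1\le j\le k-2).$$

**Lemma 5.3.** *There is a neighborhood $U$ of $\omega^*$ such that for every $\delta>0$ there are $\varepsilon,\bar\mu,\bar\Lambda,C>0$ with the following property. From an $(\varepsilon,\mu,\Lambda)$-start with $\omega\in U$, $\mu\le\bar\mu$ and $\Lambda\ge\bar\Lambda$, FoReL reaches an $(\varepsilon,\mu',\lambda\Lambda)$-start within time $C\Lambda/\mu$. It stays within distance $C\mu$ of $\pi^*$ meanwhile. The new state $\omega'=(\tau',R',D')$ satisfies*
$$|\omega'-\Phi(\omega)|\le\delta,\qquad |\tau'-\tau^+|\le C/\Lambda,\qquad|\mu'/\mu-q(R)|\le\delta .$$
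(Proof in Appendix E.)

Each round thus shrinks the distance by a factor of about $\lambda^{\alpha}$ and lasts about $\lambda^{1+\alpha}$ times as long as the previous one. This produces the exponent $\alpha/(1+\alpha)$.

## 6 Conclusion

With policy-independent rewards and $n\ge5d+1$, the supremum of the exponents with which entropic FoReL can reach an equilibrium mixing in $d\geq1$ dimensions is $1-(d+1)/(n-1)$. The negative result of Perolat et al. therefore extends to all finite games with perfect recall as a polynomial speed limit, and in this range the exponent cannot be improved.

We have not determined the optimal exponent for $n\le5d$, or whether the supremum is attained. Other regularizers, discrete time, and the optimal exponent among two-player games are also not addressed.

## A Proof of Lemma 3.1

The lemma is a form of the known correspondence between sequence-form and normal form exponential weights (Gatti et al., 2013; Farina et al., 2022).

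**Coordinates.** A reduced pure strategy $s$ of player $i$ is a set of pairs $(x,a)$, with one pair for each state $x$ that its own earlier choices do not exclude. Put $p_s=\prod_{(x,a)\in s}\pi(a|x)$, and define $p^*$ from $\pi^*$ in the same way. At each $x$, fix a default action $a_x\in\operatorname{supp}\pi^*(\cdot|x)$.

Given numbers $v(x,a)$ with $v(x,a_x)=0$, define from the leaves upward
$$Z(x,a)=e^{v(x,a)}\prod_{x'}Z(x'),\qquad Z(x)=\sum_aZ(x,a),\qquad \pi(a|x)=\frac{Z(x,a)}{Z(x)},$$
where $x'$ ranges over the player's states that immediately follow $(x,a)$. Then $\log\frac{\pi(a|x)}{\pi(a_x|x)}$ equals $v(x,a)$ plus a smooth function of the coordinates strictly below $x$. Hence $v\mapsto\pi$ is a diffeomorphism. Telescoping gives $p_s\propto e^{\ell_s(v)}$ with $\ell_s(v)=\sum_{(x,a)\in s}v(x,a)$.

The all-default strategy has the zero form and lies in the support of $p^*$. Let $s(x,a)$ be the strategy that plays toward $x$, plays $a$ there, and uses defaults elsewhere. Then
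$$v(x,a)=\ell_{s(x,a)}-\ell_{s(x,a_x)}.$$
So the forms span the dual space. Those in the support of $p^*$ span exactly the coordinates with $a\ne a_x$ and $\rho^{\pi^{*i}}(x)\pi^*(a|x)>0$, and there are $d$ of these.

**Dynamics.** Under FoReL,
$$\frac{d}{dt}\log p_s=\sum_{(x,a)\in s}\rho^{\pi^{-i}}(x)\big(Q^i_\pi(x,a)-V^i_\pi(x)\big)=V^i_{s,\pi^{-i}}-V^i_\pi .$$
The last equality is the performance difference identity, obtained by telescoping the values of $\pi$ along a play of $(s,\pi^{-i})$. Thus $\dot v(x,a)=V^i_{s(x,a),\pi^{-i}}-V^i_{s(x,a_x),\pi^{-i}}$, which is multi-affine in $p^{-i}$.

**Distance.** Couple the actions drawn from $\pi$ and $\pi^*$ optimally at each state, independently across states. The reduced strategies differ only if the draws differ at a state that the $\pi^*$-draws do not exclude. A union bound gives $e\le\operatorname{dist}$. ∎

## B Proof of Lemma 4.3

**The reduced system.** Let $c=F(p^*)$. A convergent orbit has $v_t=tc+o(t)$. Hence $\ell_s(c)\le0$ for every $s$, with equality on the support. Call $s$ *inferior* if $\ell_s(c)<0$.

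Write $E_i=\bar E_i\oplus N_i$, where $N_i$ is the common kernel of the non-inferior forms, and write $v=(\xi,\zeta)$ accordingly. Delete the inferior strategies and project $F$ onto $\bar E$. This gives a score system $\dot\xi=\bar f(\xi)$ in which $p^*$ has rank $d$. The projected $F$ vanishes at $p^*$ because $c\in\prod_i N_i$.

By Egorov's theorem, there is a compact set $B$ of positive measure whose orbits converge uniformly, each at rate $O(t^{-\beta})$. There are then $\eta>0$ and $\delta_t\to0$ such that, for large $t$, the set $\varphi_tB$ lies in the convex set $K_t$ defined by these conditions:

- support forms are within $\delta_t$ of their limits;
- all other forms are at most $-1/\delta_t$;
- inferior forms are at most $-\eta t$.

The Jacobian $\nabla f(v)$ is a polynomial in $p(v)$. Let $A$ be its value at $p^*$. The $\zeta$-columns of $A$ vanish, and we call its $\xi\xi$-block $\bar A$. Writing $f_\xi$ for the $\xi$-component of $f$, we have uniformly on $K_t$
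$$\nabla f=A+o(1),\qquad f_\xi=\bar f+O(e^{-\eta t}),\qquad \nabla f_\xi=(\nabla\bar f,0)+O(e^{-\eta t}).\tag{3}$$
By convexity, the difference $\Delta$ of two orbits from $B$ satisfies $\dot\Delta=(A+o(1))\Delta$.

**The spectrum of $A$ is imaginary.** Suppose some eigenvalue has positive real part. Choose $\kappa>0$ below that real part with $A-\kappa I$ hyperbolic. There is a quadratic form $\mathcal Q$, positive at some vector $w$, whose derivative along $A-\kappa I$ is positive definite. For $t\geq T$ with $T$ large, this gives $\frac{d}{dt}\mathcal Q(\Delta)\ge2\kappa \mathcal Q(\Delta)$.

Since $f$ is bounded, $\Delta$ grows at most linearly, so $\mathcal Q(\Delta_T)\le0$. Thus $\varphi_TB$ meets each line parallel to $w$ at most once and is null, a contradiction. As $\operatorname{tr}A=0$, all eigenvalues of $A$, and hence of $\bar A$, are purely imaginary.

By Gronwall's inequality, every linear equation whose matrix stays close enough to $A$ or $\bar A$ has propagators bounded by $Ce^{\eta|t-t'|/4}$ in both time directions. We use this on $[T,\infty)$ with $T$ large. The constant $C$ does not depend on $T$.

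**Shadowing.** Let $(\xi_t,\zeta_t)$ be an orbit from $B$. Start a reduced orbit at $\xi_{T'}$ at time $T'>T$ and integrate backward. While it stays within $e^{-\eta t/2}$ of $\xi_t$, variation of constants and (3) bound its distance from $\xi_t$ by
$$C\int_t^{T'}e^{\eta(t'-t)/4}e^{-\eta t'}dt'=O(e^{-\eta t}).$$
For large $T$, this bound therefore holds on all of $[T,T']$. Letting $T'\to\infty$ along a subsequence gives a reduced orbit with $\bar\xi_t=\xi_t+O(e^{-\eta t})$. It converges to $p^*$ at rate $O(t^{-\beta})$.

**Positive measure.** Take two orbits from $B$ with the same $\zeta_T$. Let $\Delta^\xi$ be the $\xi$-component of their difference, and let $\bar\Delta$ be the difference of their shadows. Then $\dot{\bar\Delta}=\bar A_t\bar\Delta$, where $\bar A_t=\bar A+o(1)$ averages $\nabla\bar f$ over the segment between the shadows. Let $Y_t$ be the propagator of this equation from time $T$.

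Since $\nabla\bar f$ is Lipschitz, (3) gives
$$\dot\Delta^\xi=\bar A_t\Delta^\xi+O(e^{-\eta t}|\Delta|),\qquad |\Delta_t|\le Ce^{\eta(t-T)/4}|\Delta^\xi_T|.$$
Hence $|Y_t^{-1}\Delta_t^\xi-\Delta_T^\xi|=O(e^{-\eta T})|\Delta^\xi_T|$. Also $Y_t^{-1}\bar\Delta_t=\bar\Delta_T$ and $Y_t^{-1}(\Delta^\xi_t-\bar\Delta_t)\to0$. For large $T$ we conclude that $|\bar\Delta_T-\Delta_T^\xi|\le\frac12|\Delta_T^\xi|$.

So $\xi_T\mapsto\bar\xi_T$ is bi-Lipschitz on each slice $\{\zeta=\text{const}\}$ of $\varphi_TB$. By Fubini's theorem some slice has positive measure, and so does its image. ∎

## C Proof of Theorem 4.1

By Lemmas 3.1 and 4.3, we may work in a score system of dimension $\bar n\le n$ with $F(p^*)=0$. Both claimed bounds are below 1, so we may assume $\beta<1$. Let $B$ be the positive-measure set on which $e(v_t)=O(t^{-\beta})$.

Call $s$ *unused* if $p^*_s=0$. Some strategy is unused. Otherwise all orbits from $B$ would tend to one point of $E$, which Egorov's theorem and volume preservation forbid. Unused forms tend to $-\infty$, so $r=1+|v|$ tends to infinity along these orbits.

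Choose a basis of the span of the support forms, and subtract their limits to obtain $u=(u_1,\dots,u_d)$. Let $M=\sum_{s\text{ unused}}e^{\ell_s}$. The profile $p$ is a smooth function of $u$ and of the numbers $e^{\ell_s}$ with $s$ unused. So, wherever $e(v)$ is small,
$$|u|+M\le Ce(v),\qquad |f(v)|\le Ce(v),\qquad f(v)=Lu+O(|u|^2+M),\tag{4}$$
for a linear map $L:\mathbb R^d\to E$.

Fix $0<\alpha<\beta/(1-\beta)$. By (4), $r(v_t)=O(t^{1-\beta})$. Hence every orbit from $B$ eventually stays in
$$\Omega=\{v:\ r\ge r_0,\ e(v)\le r^{-\alpha}\},$$
where $r_0$ is large enough for (4) to hold on $\Omega$. For $R$ a power of 2, let $\Omega_R=\Omega\cap\{R\le r<2R\}$.

**First bound.** Put $h_1=\mathbf 1_\Omega\, e(v)/r$. Since $|\dot r|\le Ce(v)$ and $r\to\infty$,
$$\int_0^\infty h_1(v_t)\,dt=\infty\quad\text{on }B.\tag{5}$$
On $\Omega_R$ we have $|u|=O(R^{-\alpha})$, so $\int_{\Omega_R}h_1=O(R^{-\alpha-1}R^{-\alpha d}R^{\bar n-d})$. By Lemma 4.2 and (5), these integrals are not summable. Therefore
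$$\alpha(d+1)\le\bar n-d-1.\tag{6}$$
Letting $\alpha\uparrow\beta/(1-\beta)$ gives $\beta\le1-(d+1)/n$.

**Second bound.** Suppose $n\ge2d+3$ and $\beta>1-\frac{d+1}{n-1}$. Then $\beta>\frac12$, and we can choose $\alpha>\frac{n-d-2}{d+1}\ge1$. By (6), $\bar n\ge2d+3$.

Let $\varrho(v)$ be 1 plus the Euclidean distance from $v$ to the image of $L$. By (4), $|\dot\varrho|\le C(M+e(v)^2)$ on $\Omega$. We claim that $h_2=\mathbf 1_\Omega M/\varrho$ is integrable.

Fix an unused $s$. The form $\ell_s$ is independent of the linear parts of $u$, because it diverges along orbits on which $u\to0$. The forms vanishing on $\operatorname{im}L$ make up a space of dimension at least $\bar n-d>d+1$. So one of them, $\psi$, is independent of $u$ and $\ell_s$. Complete $(u,\ell_s,\psi)$ to affine coordinates, and note that $1+|\psi|\le C\varrho$. In the integral of $e^{\ell_s}/\varrho$ over $\Omega_R$:

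- the coordinates $u$ contribute $O(R^{-\alpha d})$;
- the coordinate $\ell_s$ contributes $\int e^{\ell_s}d\ell_s=O(R^{-\alpha})$, since $e^{\ell_s}=O(R^{-\alpha})$;
- the coordinate $\psi$ contributes $O(\log R)$;
- the remaining coordinates contribute $O(R^{\bar n-d-2})$.

The product is summable over $R$ because $\alpha(d+1)>\bar n-d-2$. This proves the claim.

By Lemma 4.2, $M/\varrho$ is integrable in time along almost every orbit from $B$. So is $e(v_t)^2$, since $\beta>\frac12$. Hence $\log\varrho$ is bounded along these orbits. For some $K$, a positive-measure set of them stays in $\{\varrho\le K\}$.

The set $\{\varrho\le K,\ r<2R\}$ is covered by $O(R^d)$ unit balls, so each of its slices at fixed $u$ has volume $O(R^d)$. Therefore
$$\int_{\Omega_R}h_1\mathbf 1_{\{\varrho\le K\}}=O(R^{-\alpha-1}R^{-\alpha d}R^{d}).$$
This is summable because $\alpha>1$. Lemma 4.2 now contradicts (5). ∎

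## D Proof of Lemma 5.2

**One bounce.** For a bounce $s\to s^\dagger$ of sensor $i$, put $g=s^\dagger/s$ and $\nu=|s^\dagger-1|/|s-1|$. Implicit differentiation gives $ds^\dagger/ds=-g/\nu$. It follows that:

- the derivative of the new $R_i$ with respect to the old $R_i$ is $-1/(g\nu)$;
- where the other coordinates of $R$ vanish, the Jacobian of the update is diagonal, and its other entries are $1/g$;
- the sensor arrives at speed $|1/s-1|$ and leaves at speed $|1/s^\dagger-1|$, which is $\nu/g$ times its arrival speed.

**Choice of the bounces.** Each sensor will make the three bounces $S^\dagger\to S$, $S^\dagger\to S$ and $S'\to S'^\dagger$, where $S'>S>1$. Let $G$ and $H$ be the products of their values of $g$ and of $\nu$. As $S\to\infty$ we have $S^\dagger\to0$, and $\log(S/S^\dagger)=S-S^\dagger$. So for $S'=2S-c\log S$, uniformly for bounded $c$,
$$\log G=c\log S+o(1),\qquad\log H=\log S+O(1).$$

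Put $\kappa=(k-2-\alpha)/d$. The upper bound assumed on $\alpha$ is equivalent to $\alpha<1+\kappa$. Fix $\theta\in(\alpha,1+\kappa)$. For large $S$, the intermediate value theorem gives $c$ within 1 of $\kappa/\theta$ such that $\log G/\log H=\kappa/\theta$. Set $\lambda=H^{1/\theta}>1$, so that
$$G=\lambda^\kappa,\qquad H=\lambda^\theta.$$

**The ring.** During phase $j$, whose length we denote by $\tau_j$, player $j-1$ sinks to depth $b\tau_j$. It next rises during phase $j+k-2$. So the successive phase lengths satisfy $\tau_{j+k-2}=b\tau_j$. The sequence $\tau_j^*=\lambda^{j/k}$ solves this recursion and has $\tau^*_{j+k}=\lambda\tau_j^*$. For any solution, $\tau_j/\tau_j^*$ has period $k-2$. This gives property 2.

**The ratios.** We prescribe the value of $R_i$ at the start of phase $j$:

| Phase $j$ | $3i-2$ or $3i-1$ | $3i$ | $k$ | otherwise |
|---|---|---|---|---|
| $R_i$ | $1/S^\dagger$ | $-1/S'$ | $r_i$ | $0$ |

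The numbers $r_i$ are chosen below. These values produce the three chosen bounces. Since a handover sends $R_i$ to $bR_i+\gamma_{ij}$, a unique choice of $\gamma$ realizes this periodic schedule.

**The sensors.** Put $a=1/S^\dagger-1$, $a'=1-1/S$ and $a''=1-1/S'$. For large $S$ we have $a'<a$ and $a'<a''$. Fix $i$, let $j=3i-2$, and set $D_i^*=a\tau^*_j/2$.

The depth of sensor $i$ is constant before phase $j$. Measured from the starts of phases $j$, $j+1$ and $j+2$, its bounces occur at the clock times
$$x_1=\frac{\tau_j^*}2,\qquad x_2=\frac{a'}{a}\cdot\frac{\tau_j^*}2,\qquad x_3=\frac{a'}{a''}(\tau_{j+1}^*-x_2).$$
Each lies strictly inside its phase, because the phase lengths increase. After phase $j+2$ the depth is positive, and it is constant until phase $k>3d$. Choose $r_i$ so that it equals $\lambda D_i^*$ at the end of phase $k$. It stays positive during that phase by linearity. We now have a fixed point with property 1.

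**The multipliers.** Over a round, the mass is multiplied by $b^{-k}G^d=\lambda^{-\alpha}$, which is property 4. The Jacobian $\partial R^+/\partial R$ is diagonal, with entries of modulus
$$b^kG^{-d}H^{-1}=\lambda^{\alpha-\theta}<1.$$
Changing $D_i$ moves only the bounces of sensor $i$. It does not affect the other sensors, whose speed during those phases is zero. Each bounce multiplies the change in depth by $-\nu/g$. So $\partial D^+/\partial D$ is diagonal, with entries of modulus
$$H/(G\lambda)=\lambda^{\theta-\kappa-1}<1.\qquad∎$$

## E Proof of Lemma 5.3

Let $U$ be a small compact neighborhood of $\omega^*$ on which property 1 holds. Divide $u,z,m$ by $\mu$ and multiply time by $\mu$. FoReL becomes system (2), with the right-hand sides multiplied by $1-4\mu^2u_i^2$, $1-\mu z_i$ and $1-\mu m_j$ respectively. The depth of a rescaled variable $x$ is $-\Lambda^{-1}\log x$.

Below, $c>0$ and $O(\cdot)$ are uniform on $U$ and independent of $\varepsilon$, while $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. Terms $o(1)$ vanish as $\mu\to0$ and $\Lambda\to\infty$ with $\varepsilon$ fixed. "Non-leader" refers to the sensors and the other ring players.

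A true flight begins when the player leaving the preceding event has fallen to $\varepsilon$ times the leader. It ends when another non-leader reaches that level. We show by induction over the $k+3d$ flights and events that the mass, $u$ and the depths match their ideal values up to $O(\sqrt\varepsilon)+o(1)$ after each step.

**Flights.** Suppose provisionally that the leader and $u$ stay within $\sqrt\varepsilon$ of their values at the start of the flight. Every non-leader then has logarithmic derivative within $O(\sqrt\varepsilon)+o(1)$ of its ideal constant value. Over times $O(\Lambda)$, the depths follow their ideal straight lines with an error of the same order. For small $\varepsilon$, property 1 implies:

- the player leaving the preceding event decays at exponential rate at least $c$;
- the player entering the next ideal event grows at exponential rate at least $c$, and ends the flight within time $O(\Lambda)$;
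- all other non-leaders stay below $e^{-c\Lambda}$.

The time integral of all non-leaders over the flight is therefore $O(\varepsilon)+O(\Lambda e^{-c\Lambda})$. Every term in the derivatives of the leader and of $u$ contains a non-leader factor. These quantities thus change by $O(\varepsilon)+o(1)<\sqrt\varepsilon$, so the provisional assumption holds throughout the flight.

**Events.** First set $\mu=0$, and set to zero the ring players and sensors not involved in the event. The orbit then follows a level curve of the first integrals in Section 5, starting within $O(\varepsilon)$ of the corresponding rest point. It stays $O(1)$ and crosses the threshold that begins the next flight transversally, after time $O_\varepsilon(1)$. By the first integrals, its mass and $u$ are then within $O(\varepsilon)$ of the ideal update.

Over this bounded time the omitted variables remain exponentially small in $\Lambda$. Continuous dependence gives the same conclusions for the true orbit, up to $o(1)$. All depths change by $O_\varepsilon(1/\Lambda)$.

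This completes the induction. Choosing $\varepsilon$ small, and then $\bar\mu$ small and $\bar\Lambda$ large, proves every assertion except the finer estimate on $\tau'$.

**Ring depths.** Let $P_j$ be the integral of $m_j$ over phase $j$. By the estimates above, the integral of $m_j$ over the rest of the round is $O_\varepsilon(1)$. So is the integral of each $z_i$ over the whole round.

The log-odds of ring player $j$ have derivative exactly $m_{j-1}-bm_{j+1}+\sum_i\sigma_{ij}z_i$. Up to $O_\varepsilon(1)$, they therefore increase by $P_{j-1}$ in phase $j-1$, decrease by $bP_{j+1}$ in phase $j+1$, and are otherwise constant. At each handover, both players involved have depth $O_\varepsilon(1/\Lambda)$.

Hence, up to $O_\varepsilon(1/\Lambda)$, the number $P_j/\Lambda$ is the depth of $j+1$ at the start of phase $j$, and $bP_j/\Lambda$ is the depth of $j-1$ at its end. This is the ideal recursion. Replacing $\mu$ by $\mu'$ changes depths by only $O(1/\Lambda)$, so $|\tau'-\tau^+|=O_\varepsilon(1/\Lambda)$. ∎

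## F Proof of Theorem 5.1

Put $\alpha_0=\beta/(1-\beta)$. The assumption on $\beta$ says that $\alpha_0<\frac{n-d-2}{d+1}$. Apply Lemma 5.2 with $\alpha$ strictly between these two numbers.

**A trapping region.** Consider the box
$$\max_j|\tau_j/\tau_j^*-1|\le\delta_1,\qquad\|R-R^*\|_\infty\le\delta_1,\qquad\|D-D^*\|_\infty\le\delta_2 .$$
Choose $\delta_2$ small, and then $\delta_1$ much smaller. The box then lies in $U$. By properties 3 and 4, on this box $\Phi$ sends the $R$ and $D$ components strictly inside their ranges, and $q(R)<\lambda^{-\alpha_0}$. Take $\delta$ in Lemma 5.3 smaller than these margins.

Start in the box with $\max_j|\tau_j/\tau_j^*-1|<\delta_1/2$, with $\mu_0<\bar\mu$, and with a fixed large $\Lambda$. By property 2, the errors in the ratios $\tau_j/\tau_j^*$ accumulate to at most $O(\sum_{l\ge0}\lambda^{-l}/\Lambda)<\delta_1/2$. So every round starts in the box, and the masses at the starts of successive rounds satisfy $\mu_{l+1}\le\lambda^{-\alpha_0}\mu_l$.

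**The rate.** The rounds cover all times, since $\mu_l\to0$ and log-odds have bounded speed. Any time $t$ in round $l$ satisfies
$$t\le C\sum_{l'\le l}\frac{\Lambda\lambda^{l'}}{\mu_{l'}}=O\Big(\frac{\lambda^l}{\mu_l}\Big)=O\big(\mu_l^{-1-1/\alpha_0}\big)=O\big(\mu_l^{-1/\beta}\big).$$
Hence $\operatorname{dist}(\pi_t,\pi^*)\le C\mu_l=O(t^{-\beta})$.

**Openness.** The admissible starts are parametrized by the $n-1$ coordinates $(\mu_0,\tau,R,D)$. They contain a relatively open subset of the hypersurface $m_k=\varepsilon m_1$. The flow is transversal there, because $m_k/m_1$ has negative derivative. The orbits through this subset fill an open set.

**Five players.** Regard the $n$ players of (1) as roles. Give all mixers to one player and all sensors to a second. Distribute the ring roles among three more players so that neighbors have different owners. Each term of (1), together with the role that receives it, then involves roles with distinct owners.

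Chance draws one term uniformly. Each role involved acts once, observing only which role it is. If the receiving role plays action 1, its owner is paid the term, evaluated at the chosen actions and multiplied by the number of terms. All other rewards are zero.

This game has perfect recall and $n$ binary information states. Its counterfactual values are exactly (1), so FoReL has the same trajectories and $\pi^*$ remains a Nash equilibrium. ∎
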